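# Exchange Sampling for Sparse Linear Regression with Strongly Rayleigh Priors at Polylogarithmic Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-column exchanges can approximate the best $k$-sparse fit without curvature assumptions, but the approximation factor must depend on the instance. We show that at positive temperature, random exchanges quickly sample the Gibbs distribution over supports to any accuracy, even under hard structural constraints. Suppose the $d$ columns have norm at most one and the prior on size-$k$ supports is strongly Rayleigh, as are uniform, determinantal and spanning-tree priors. For unit coefficients and temperature $\tau\ge C\log^6(2d)$, each exchange contracts relative entropy by a factor $1-1/(21k)$, for every such design and every response. Coefficients from a finite set $W\subset[-1,1]$ are covered with $d|W|$ in place of $d$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time sampler handles all temperatures $\tau\ge c\log d$ for the uniform prior, or all temperatures $\tau\ge d^c$ for strongly log-concave priors. The proof rests on a rigorous analysis of complex Langevin dynamics.

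## 1 Introduction

When features are strongly correlated, many supports can explain a response almost equally well. Bayesian variable selection and exponential weighting therefore use a distribution over supports in place of a single fit (Dalalyan & Tsybakov, 2008; Yang et al., 2016). The prior can encode structure such as an exact sparsity level, group quotas, or diversity (Kojima & Komaki, 2016). We study the following problem.

**Sparse Regression Sampling Problem.** The input is a design $U\in\mathbb R^{n\times d}$ with columns of norm at most one, a response $b\in\mathbb R^n$, a prior $\nu$ on size-$k$ subsets of $[d]$, and a temperature $\tau>0$. The goal is to sample from
$$\mu(S)\ \propto\ \nu(S)\exp\left(-\frac{\|U\mathbf 1_S-b\|_2^2}{2\tau}\right).$$
Finitely many coefficient values are handled by listing each column once per value. If the coefficients are bounded by $B$ and the noise variance is $\sigma^2$, then $\tau=\sigma^2/B^2$ (Section 4).

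Our starting point is the local search method of Anonymous (2027). It keeps exactly $k$ columns, needs no restricted strong convexity, and approximates the optimal residual within $O(1/\rho)$, where $\rho$ is a regularity parameter of the instance. That paper proves the factor tight unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and proposes structured sparse models as a next step. We ask when column normalization alone lets exchanges solve the structured sampling problem, with no instance-dependent loss.

Two lines of work address parts of this question. Without the likelihood, the exchange chain mixes rapidly for strongly Rayleigh priors (Anari et al., 2016) and for the larger strongly log-concave class (Anari et al., 2019; Cryan et al., 2021). Multiplication by the likelihood preserves neither class. With the likelihood and a product prior on signs, $\mu$ is an Ising model, and spectral conditions give rapid mixing for $\tau>\|U\|_2^2$ (Bauerschmidt & Bodineau, 2019; Eldan et al., 2022). For correlated designs this temperature can be as large as $d$. The closest earlier result is that of Mikulincer & Sohn (2025), who allow a single large eigenvalue under a product prior.

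The difficulty is that the likelihood can impose many stiff constraints, which interact with the hard constraints of the prior. A Gaussian integral decouples the likelihood, but it introduces imaginary external fields. The resulting integral oscillates, and it can be exponentially smaller than the integral of its absolute value.

### 1.1 Our Contributions

We analyze the chain that deletes a random selected column and draws its replacement from the conditional distribution. Table 1 places the results in context.

- For every strongly Rayleigh prior, normalized design and response, the chain contracts relative entropy at rate $1/(21k)$ when $\tau\ge C\log^6(2d)$ (Theorem 3.9).
- Unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time sampling needs $\tau=\Omega(\log d)$ for the uniform prior and $\tau=d^{\Omega(1)}$ for strongly log-concave priors (Theorem 3.10). Thus a likelihood separates two classes of priors that have the same mixing guarantee on their own.
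- We sample the support posterior under Gaussian coefficients for every normalized design and strongly Rayleigh prior, provided that the response comes from the model and the ridge parameter is at least polylogarithmic (Corollary 4.2).

**Remark 1.1.** The temperature condition says that each coefficient is small relative to the noise. The total signal $\|U\mathbf 1_S\|_2^2/\tau$ can still be as large as $k^2/\tau$, and columns may be repeated or dependent. The results concern sampling and do not improve the $O(1/\rho)$ residual bound. The constant $C$ is not optimized.

**Table 1:** Sampling guarantees. The last three rows assume columns of norm at most one and unit coefficients. The lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$.

| Result | Prior | Design | Temperature |
|---|---|---|---|
| Cryan et al. (2021) | Strongly log-concave | No likelihood | – |
| Eldan et al. (2022) | Product on signs | Arbitrary | $\tau>\Vert U\Vert_2^2$ |
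| Mikulincer & Sohn (2025) | Product on signs | One spectral outlier | $\tau\ge d^{\varepsilon}$ for the outlier |
| Kumar et al. (2025) | Spike-and-slab | Restricted isometry | Any (response from the model) |
| **Theorem 3.9** | Strongly Rayleigh | Arbitrary | $\tau\ge C\log^6(2d)$ |
| **Lower bound** | Uniform | Worst case | Hard on $\tau\ge c\log d$ |
| **Lower bound** | Strongly log-concave | Worst case | Hard on $\tau\ge d^c$ |

### 1.2 Other Related Work

Fujii (2020) and Thiery & Ward (2022) study exchanges for matroid-constrained regression under curvature or weak submodularity assumptions. The posterior samplers of Yang et al. (2016), Montanari & Wu (2024) and Kumar et al. (2025) allow stronger signals than ours but restrict the design. Other tractable Ising regimes include approximately low-rank interactions (Koehler et al., 2022), a uniform antiferromagnetic term (Anari et al., 2024), high magnetization (Kumar et al., 2026), and a one-sided spectral criterion (Guo et al., 2026).

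Several of our tools are known. We pass from covariance bounds to mixing through spectral and entropic independence (Anari et al., 2020; 2022). Lemma 3.1 adapts the zero-freeness arguments of Alimohammadi et al. (2021) and Chen et al. (2021). Complex Langevin dynamics goes back to Parisi (1983), and Aarts et al. (2010) identify boundary terms as an obstacle to its correctness. Our first hardness gadget uses the theta-function calculation behind lattice smoothing (Micciancio & Regev, 2007).

## 2 Preliminaries

We identify a support $S$ with $x=\mathbf 1_S$ and write $R+e$ for $R\cup\{e\}$. For complex vectors, $y\cdot y'=\sum_l y_ly'_l$ is bilinear. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbb B(\zeta,r)$ is an open Euclidean ball. Logarithms are natural, and $C,c$ are positive absolute constants.

The generating polynomial of a prior is $P_\nu(z)=\sum_S\nu(S)\prod_{e\in S}z_e$. The prior is *strongly Rayleigh* if $P_\nu(z)\ne0$ whenever all $\operatorname{Im}z_e>0$. By homogeneity, the same then holds for every rotation of the upper half-plane. Examples include uniform size-$k$ sets, their products over disjoint groups, weighted spanning trees, and $\nu(S)\propto\det K_{S,S}$ for $K\succeq0$ (Borcea et al., 2009; Anari et al., 2016). The prior is *strongly log-concave* if $P_\nu$ and all its nonzero partial derivatives are log-concave on the positive orthant.

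A set $R$ is *feasible* if it lies in a support of positive probability. The *link* at $R$ is the law of $S\setminus R$ given $R\subseteq S$. An *external field* $h\in\mathbb R^d$ multiplies the weights by $e^{h\cdot x}$. Strongly Rayleigh distributions have nonpositive pairwise covariances, and the class is closed under links, external fields and complementation of $S$ (Borcea et al., 2009).

We use two standard facts about a Lipschitz function $f$ of a standard Gaussian vector. If its Lipschitz constant is $\ell$, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-t^2/(2\ell^2)}$. Also, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

## 3 Exchange Sampling for Sparse Linear Regression

Let $A=U/\sqrt\tau$, with columns $a_e$, and let $\epsilon=1/\tau$. The response contributes only an external field, which we absorb into $\nu$. Only $A^\top A$ then matters, so we may assume $n\le d$. After adding columns that are never selected, we may assume that $d$ exceeds a large absolute constant. Put $L=\log d$. Sections 3.1–3.3 concern distributions of the form
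$$\mu(S)\propto\nu(S)e^{-\|Ax\|^2/2},\qquad \nu\text{ strongly Rayleigh},\qquad \|a_e\|^2\le\epsilon\le c_\star L^{-6},\tag{1}$$
where $c_\star$ is a small absolute constant. This class is closed under links and external fields. All proofs appear in the appendices.

### 3.1 Algorithm Overview

> **Algorithm 1** Exchange sampling
>
> **Input** $U,b,\nu,\tau$, a support $S_0$ with $\nu(S_0)>0$, and a number of rounds $T$.
>
> **Output** A support of size $k$.
>
> 1. **for** $t=0,\dots,T-1$ **do**
> 2. &emsp;Delete a uniformly random element of $S_t$ to obtain $R$.
> 3. &emsp;Draw $e\notin R$ with probability proportional to $\mu(R+e)$, and set $S_{t+1}\leftarrow R+e$.
> 4. **return** $S_T$.

A round uses $O(nd)$ arithmetic operations and at most $d$ evaluations of $\nu$. Rapid mixing follows once the covariance of $\mu$ is bounded by nearly the diagonal matrix of its marginals.

To prove this bound, we express the first two moments of $\mu$ as averages of moments of the prior under a random complex field. If $m$ and $\Sigma$ are the mean and covariance of the prior under that field, then
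$$\operatorname{Var}_\mu(v\cdot x)\approx\operatorname{Re}\mathbb E[v^\top\Sigma v]+\operatorname{Var}(\operatorname{Re}v\cdot m)-\operatorname{Var}(\operatorname{Im}v\cdot m).$$
The first term is controlled by the prior, and the last has a favorable sign. The middle term is small because the field fluctuates mainly in imaginary directions. The field is the stationary state of a complex Langevin iteration, which appears only in the analysis.

### 3.2 Priors under Complex Fields

For feasible $R$ and $h\in\mathbb C^d$, define
$$G_R(h)=\sum_{S\supseteq R}\nu(S)e^{h\cdot x},\qquad m^R=\nabla\log G_R,\qquad m=m^\varnothing,\qquad\Sigma=\nabla^2\log G_\varnothing .$$

**Lemma 3.1.** *The function $G_R$ has no zero with $\|\operatorname{Im}h\|_\infty<\pi/2$. If $\|\operatorname{Im}h\|_\infty\le1/8$, then $\|m^R\|_\infty\le2$ and $\|\Sigma\|\le10$, and every feasible $R+e$ satisfies*
$$\|\nabla\log m^R_e\|_1=\|m^{R+e}-m^R\|_1\le5.$$

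Since $\|A\|$ can be large, an absolute bound on $\Sigma$ is not enough. We need relative control, including in directions of very small variance.

**Lemma 3.2.** *For real $h$ and $w$, we have $0\preceq\Sigma(h)\preceq\operatorname{diag}m(h)$ and $\Sigma(h+w)\preceq e^{2\|w\|_\infty}\Sigma(h)$.*

**Lemma 3.3.** *There is an absolute constant $C_0\ge1$ with the following property. For real $h$, let $\bar\Sigma=\Sigma(h)+d^{-10}I$. Every complex $w$ with $\|w\|_\infty\le1/L$ satisfies*
$$\big\|\bar\Sigma^{-1/2}\big(\Sigma(h+w)-\Sigma(h)\big)\bar\Sigma^{-1/2}\big\|\le C_0L\|w\|_\infty .$$

### 3.3 Analysis of the Complex Dynamics and Mixing Time

Let $\theta=1/(2C_0L)$, and let $\Pi$ be the Euclidean projection onto the convex set
$$\mathcal K=\{\zeta\in\mathbb C^n:\|\operatorname{Im}A^\top\zeta\|_\infty\le\theta\}.$$
We regard $m^R$ and $\Sigma$ as functions on $\mathbb C^n$ by evaluating them at $h=A^\top\Pi\zeta$. They are bounded, and they are holomorphic in the interior of $\mathcal K$.

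**Definition 3.4.** Let $s=d^{-K_1}$, where $K_1\ge100$ is an absolute integer fixed in Appendix A.4. Draw $x\sim\mu$ and independent standard Gaussian vectors $\xi_0,\xi_1,\ldots\in\mathbb R^n$. The *complex dynamics* is
$$\zeta_0=-Ax+i\xi_0,\qquad\zeta_{j+1}=\varphi(\zeta_j)+i\sqrt{2s}\,\xi_{j+1},\qquad\varphi(\zeta)=(1-s)\Pi\zeta-sAm(\zeta).$$

Contraction and conjugation symmetry keep this process away from the zeros of $G_R$.

**Lemma 3.5.** *The map $\varphi$ is $(1-s/4)$-Lipschitz. The dynamics has a unique stationary law $\varpi$, whose mean $\zeta_\star$ is real. For all $j$, $e$ and $t>0$,*
$$\Pr(|\operatorname{Im}a_e\cdot\zeta_j|>t)\le2e^{-t^2/(18\epsilon)},\qquad\varpi(|a_e\cdot(\zeta-\zeta_\star)|>2t)\le4e^{-t^2/(18\epsilon)}.$$

The next lemma is the central step. Its proof avoids the oscillatory integral by grouping supports that differ in at most five columns. Within each group, the contour of integration moves only a short distance.

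**Lemma 3.6.** *For all $e,f\in[d]$,*
$$|\mathbb E_\mu x_e-\mathbb E_\varpi m_e|\le d^{-40},\qquad|\mathbb E_\mu x_ex_f-\mathbb E_\varpi[\Sigma_{ef}+m_em_f]|\le d^{-40}.$$

**Lemma 3.7.** *Let $\bar\Sigma_\star=\Sigma(\zeta_\star)+d^{-10}I$. Every real unit vector $v$ satisfies*
$$\operatorname{Var}_\varpi(\operatorname{Re}v\cdot m)\le C\epsilon L^5\,v^\top\bar\Sigma_\star v+d^{-30}.$$

Together these lemmas give the covariance bound, and hence the main result.

**Theorem 3.8.** *Every distribution of the form (1) satisfies $\operatorname{Cov}_\mu(x)\preceq(1+1/L)\operatorname{diag}(\mathbb E_\mu x)$.*

**Theorem 3.9.** *There is an absolute constant $C$ such that the following holds. Let $\nu$ be strongly Rayleigh on size-$k$ subsets of $[d]$, let $U$ have columns of norm at most one, let $b$ be arbitrary, and let $\tau\ge C\log^6(2d)$. The transition kernel $\mathcal P$ of Algorithm 1 satisfies*
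$$\mathrm{KL}(\mu'\mathcal P\,\|\,\mu)\le\Big(1-\frac1{21k}\Big)\mathrm{KL}(\mu'\,\|\,\mu)$$
*for every distribution $\mu'$ on the support of $\mu$. In particular, for $\delta\in(0,1)$, the law of $S_T$ is within total variation distance $\delta$ of $\mu$ whenever*
$$T\ge21k\log\frac{1+\log(1/\nu(S_0))+\|U\mathbf 1_{S_0}-b\|^2/(2\tau)}{\delta^2}.$$

### 3.4 Hardness of Sampling

The temperature must grow with $d$, and log-concavity cannot replace the strongly Rayleigh property.

**Theorem 3.10.** *There is an absolute constant $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, neither of the following classes has a randomized polynomial-time sampler with total variation error at most $1/4$. In both, the input is rational and the columns have norm at most one.*

1. *The prior is uniform on size-$k$ sets, and $\tau\ge c\log d$.*
2. *The prior is strongly log-concave, with a given feasible support and efficiently computable weights, and $\tau\ge d^c$.*

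Both reductions use gadgets that push fractional variables toward $0$ or $1$. For the uniform prior, the push comes from integrality and has strength $e^{-O(\tau)}$. A strongly log-concave prior can supply a push of constant strength with only $\operatorname{poly}(\tau)$ columns.

## 4 Applications to Bayesian Variable Selection

In this section, $\nu$ is strongly Rayleigh and the columns $u_j$ of $U$ have norm at most one.

**Corollary 4.1.** *Let $\lambda_1,\dots,\lambda_d$ be distributions on a finite set $W\subset[-B,B]$, and suppose $\sigma^2\ge CB^2\log^6(2d|W|)$. For every $b$, Theorem 3.9 applies to exchanges of column–coefficient pairs under the posterior*
$$\mu(S,w)\propto\nu(S)\prod_{j\in S}\lambda_j(w_j)\,e^{-\|U_Sw-b\|^2/(2\sigma^2)}.$$

The class is closed under links, so the standard reduction from counting to sampling (Jerrum et al., 1986) also gives a fully polynomial randomized approximation scheme for the marginal likelihood.

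Now let $S\sim\nu$, $w\sim N(0,\sigma^2\lambda^{-1}I_k)$ and $b=U_Sw+N(0,\sigma^2I_n)$. The support posterior is
$$\Pr(S\mid b)\propto\frac{\nu(S)\,e^{-\mathcal E_\lambda(S)/(2\sigma^2)}}{\sqrt{\det(I+U_S^\top U_S/\lambda)}},\qquad\mathcal E_\lambda(S)=\min_w\|U_Sw-b\|^2+\lambda\|w\|^2 .$$
Here $\mathcal E_1$ is the ridge support energy used by Anonymous (2027).

**Corollary 4.2.** *Let $\delta\in(0,1)$ and $\lambda\ge C'\log^7(2d/\delta)$, for a large absolute constant $C'$. There is a sampler, polynomial in the input size and $1/\delta$, whose total variation error from $\Pr(\cdot\mid b)$ is at most $\delta$ in expectation over $b$ drawn from the model.*

## 5 Conclusion

For normalized designs and strongly Rayleigh priors, single-column exchanges mix rapidly at polylogarithmic temperature, whatever the correlations among the features. Two questions remain open. The first is the correct power of $\log d$, which lies between one and six if $\mathrm{NP}\ne\mathrm{RP}$. The second is the case of uniform bases of an arbitrary matroid, which neither our upper bound nor our polynomial lower bound covers.

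## A Omitted Proofs for Exchange Sampling

### A.1 Priors under complex fields

*Proof of Lemma 3.1.* Let $P$ be the generating polynomial of the link at $R$, and put $z_f=e^{h_f}$. If $\|\operatorname{Im}h\|_\infty<\pi/2$, all $z_f$ lie in the right half-plane, so $G_R(h)\neq0$.

The coordinate $m^R_e$ equals one if $e\in R$ and zero if $R+e$ is infeasible. Consider any other $e$. When all variables lie in the upper half-plane, $P$ is affine in $z_e$ with nonzero slope, and its root lies in the closed lower half-plane. Hence $P/\partial_eP$ lies in the upper half-plane. This ratio is homogeneous of degree one, so it lies in the right half-plane whenever all variables do.

It follows that $m^R_e=z_e\partial_eP/P=G_{R+e}/G_R$ has a holomorphic logarithm $\ell$ with $|\operatorname{Im}\ell|<\pi$ on $\|\operatorname{Im}h\|_\infty<\pi/2$. Moreover, $\nabla\ell=m^{R+e}-m^R$.

Let $\|\operatorname{Im}h\|_\infty\le1/8$ and let $w$ be complex with $\|w\|_\infty\le1$. The function $f(t)=\ell(h+tw)$ is holomorphic for $|t|\le1.4$, and
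$$|f'(0)|=\frac1{1.4\pi}\left|\int_0^{2\pi}\operatorname{Im}f(1.4e^{i\phi})\,e^{-i\phi}\,d\phi\right|\le\frac{2\pi}{1.4}\le5 .$$
Thus $\|\nabla\ell\|_1\le5$, and $|m_e^R(h)|\le e^{5/8}m^R_e(\operatorname{Re}h)\le2$. Column $e$ of the symmetric matrix $\Sigma$ is $\nabla m_e$, which has $\ell_1$ norm at most $10$. Hence $\|\Sigma\|\le10$. □

*Proof of Lemma 3.2.* Fix a real vector $u$ and let $Q(h)=u^\top\Sigma(h)u$. We show that $Q\le\sum_eu_e^2m_e$ and $\|\nabla Q\|_1\le2Q$ at every real $h$. Integrating the second bound along a segment then proves the lemma. By closure under external fields, it suffices to work at $h=0$.

Write $P=P_\nu$, and let $u^2$ be the entrywise square. The polynomial $t\mapsto P(\mathbf 1+tu)$ has only real roots, so its logarithm is concave near zero. The second derivative of that logarithm at zero is $Q-\sum_eu_e^2m_e$, which proves the first bound.

The real rational function $t\mapsto(\partial_eP/P)(t\mathbf 1+u)$ vanishes at infinity and maps the upper half-plane into the closed lower half-plane. It therefore equals $\sum_lc_l/(t+\beta_l)$ with $c_l\ge0$ and $\beta_l$ real. By homogeneity,
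$$\phi(t):=m_e\big(\log(\mathbf 1+tu)\big)=\sum_lc_l\frac{1+tu_e}{1+t\beta_l},\qquad\text{so}\qquad\phi''(0)+2u_e\phi'(0)=2\sum_lc_l(u_e-\beta_l)^2\ge0 .$$
The chain rule gives $\phi'(0)=(\Sigma u)_e$ and $\phi''(0)=\partial_eQ-(\Sigma u^2)_e$. Hence
$$\partial_eQ\ge-\gamma_e,\qquad\gamma_e:=2u_e(\Sigma u)_e-(\Sigma u^2)_e .$$

The complement of $S$ is strongly Rayleigh and has covariance $\Sigma(-h)$ at field $h$. The same argument applied to it gives $-\partial_eQ\ge-\gamma_e$. Finally, $\Sigma\mathbf 1=0$ because $|S|$ is constant, so $\sum_e\gamma_e=2Q$. □

*Proof of Lemma 3.3.* Let $X(w)=\bar\Sigma^{-1/2}\Sigma(h+w)\bar\Sigma^{-1/2}$. Lemma 3.2 gives $\|X(w)\|\le e^{2\|w\|_\infty}$ for real $w$. Lemma 3.1 gives $\|X(w)\|\le10d^{10}$ when $\|\operatorname{Im}w\|_\infty\le1/8$.

Let $\|w\|_\infty\le1/L$. Write $w=w'+iyw''$ with $w',w''$ real, $\|w''\|_\infty\le1$ and $0\le y\le1/L$. The function $t\mapsto e^{-t^2}X(w'+tw'')$ is bounded and holomorphic on the strip $0\le\operatorname{Im}t\le1/8$. Its norm is at most $e^3$ on the lower boundary and at most $d^{11}$ on the upper boundary. The three-lines theorem at $t=iy$ gives
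$$\|X(w)\|\le e^3d^{88y}\le e^{91}.$$
The Schwarz lemma on complex lines through the origin now gives $\|X(w)-X(0)\|\le2e^{91}L\|w\|_\infty$. □

### A.2 Contraction and confinement

Let $H(\zeta)=I+A\Sigma(\zeta)A^\top$. Since $\|A\|^2\le d\epsilon$, we have $\|H\|\le d$. For real $\zeta'$, put $H'=H(\zeta')$ and $\bar\Sigma'=\Sigma(\zeta')+d^{-10}I$. Then $H'\succeq I$ and $A\bar\Sigma'A^\top\preceq H'$. By Lemma 3.3,
$$\|H'^{-1/2}A\bar\Sigma'^{1/2}\|\le1,\qquad\|H'^{-1/2}(H(\zeta)-H')H'^{-1/2}\|\le C_0L\|A^\top(\zeta-\zeta')\|_\infty\tag{2}$$
for all $\zeta\in\mathcal K$ with $\|A^\top(\zeta-\zeta')\|_\infty\le1/L$.

*Proof of Lemma 3.5.* Taking $\zeta'=\operatorname{Re}\zeta$ in (2) shows that the Hermitian part of $H(\zeta)$ is at least $I/2$ on $\mathcal K$. The Jacobian $I-sH$ of $\varphi$ inside $\mathcal K$ therefore satisfies
$$\|I-sH\|^2\le1-s+s^2d^2\le q^2,\qquad q:=1-s/4 .$$
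Since $\mathcal K$ is convex and $\Pi$ is nonexpansive, $\varphi$ is $q$-Lipschitz everywhere.

For fixed $x$, the map $(\xi_0,\dots,\xi_j)\mapsto\zeta_j$ then has Lipschitz constant at most $(1+2s/(1-q^2))^{1/2}\le3$. The map $\varphi$ commutes with conjugation, so negating all the Gaussian vectors conjugates $\zeta_j$. Hence $\operatorname{Im}a_e\cdot\zeta_j$ has mean zero given $x$, and Gaussian concentration gives the first tail bound.

Contraction yields a unique stationary law. It is the limit, in quadratic Wasserstein distance, of the iterates started at $0$. These iterates have real means and are $3$-Lipschitz in the noise. Applying concentration to real and imaginary parts and passing to the limit gives the second bound. □

Stationarity and $\|\varphi(0)\|\le sd$ also give
$$(\mathbb E_\varpi\|\zeta\|^2)^{1/2}\le\frac{sd+\sqrt{2sd}}{1-q}\le d^{K_1}.\tag{3}$$

### A.3 Local contour shifts

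Let $\Psi:\mathbb C^n\to\mathbb C$ be Borel with $|\Psi|\le1$. Let $\Omega$ be the largest open subset of $\mathcal K$ on which $\Psi$ is holomorphic, and define
$$\operatorname{def}_r(\Psi)=\Pr\big(\mathbb B(\zeta_0,r)\not\subseteq\Omega\big).$$

We use a cutoff $\chi$, obtained by convolving $\min\{1,(\operatorname{dist}(\cdot,\Omega^c)-1)_+\}$ with a product of one-dimensional smooth bumps supported in $\mathbb B(0,1/2)$. It is $1$-Lipschitz, vanishes within distance $1/2$ of $\Omega^c$, and equals one beyond distance $5/2$. By Cauchy's estimates, $\chi\Psi$ is smooth, and its real partial derivatives of order at most three are bounded by $d^{O(1)}$. Exponents written $O(1)$ are absolute and do not depend on $K_1$.

**Lemma A.1.** *For every feasible $R_0$ and every $e$,*
$$\big|\mathbb E\big[\mathbf 1\{R_0\subseteq S\}\,(x_e-m^{R_0}_e(\zeta_0))\,\Psi(\zeta_0)\big]\big|\le d^6\operatorname{def}_4(\Psi).$$

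*Proof.* We first decompose $x-m^{R_0}$ into local terms. For feasible $R$, let $\Gamma^R$ be the matrix whose column $f$ is $m^{R+f}-m^R$ if $R+f$ is feasible, and zero otherwise. Lemma 3.1 gives $\|\Gamma^R\|_{1\to1}\le5$. Also $\Gamma^Rm^R=\sum_f\nabla_hm^R_f=0$, since $\sum_fm_f^R=k$. Therefore, for a support $S\supseteq R$ and $j=k-|R|\ge6$,
$$x-m^R=\Big(I-\frac{\Gamma^R}j\Big)^{-1}\frac1j\sum_{f\in S\setminus R}(x-m^{R+f}).$$

Put $j_0=k-|R_0|$. Iterating this identity gives
$$x-m^{R_0}=\sum_{R_0\subseteq R\subseteq S,\ |R|=k-\min(5,j_0)}M^R\,(x-m^R).\tag{4}$$
If $j_0\le5$, the only term is $M^{R_0}=I$. Otherwise $M^R$ is $5!/j_0!$ times a sum of products of the inverses above, with one product for each ordering of $R\setminus R_0$. In both cases $M^R$ is holomorphic inside $\mathcal K$ and does not depend on $S$. In the second case,
$$\|M^R\|_{1\to1}\le\frac{5!\,(j_0-5)!}{j_0!}\prod_{j=6}^{j_0}\frac j{j-5}=1 .$$
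Since $m^S=x$, Lemma 3.1 also gives $\|x-m^R\|_1\le25$.

Next we shift the contour in each term. Fix $R\subseteq S$ as in (4). Let $a=A(x-\mathbf 1_R)$, so that $\|a\|\le1$. Define
$$\Phi=\chi\Psi\,[M^R(x-m^R)]_e,\qquad J_{S,R}(t)=\mathbb E_{\xi_0}\Big[\Phi(-Ax+ta+i\xi_0)\,e^{ita\cdot\xi_0+t^2\|a\|^2/2}\Big].$$
Write $D_y$ for the real directional derivative along $y$. Gaussian integration by parts gives
$$J_{S,R}'(t)=\mathbb E_{\xi_0}\Big[(D_a\Phi+iD_{ia}\Phi)(-Ax+ta+i\xi_0)\,e^{ita\cdot\xi_0+t^2\|a\|^2/2}\Big].$$
The operator $D_a+iD_{ia}$ annihilates holomorphic functions, so only derivatives of $\chi$ remain. For $t\in[0,1]$, these vanish when $\mathbb B(\zeta_0,4)\subseteq\Omega$. Hence
$$|J_{S,R}(1)-J_{S,R}(0)|\le50\sqrt e\,\Pr\big(\mathbb B(\zeta_0,4)\not\subseteq\Omega\mid S\big).$$

At $t=1$, the evaluation point $\zeta=-A\mathbf 1_R+i\xi_0$ is the same for all $S\supseteq R$. With $h=A^\top\zeta$,
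$$\nu(S)\,e^{-\|Ax\|^2/2}\,e^{ia\cdot\xi_0+\|a\|^2/2}=e^{-\|A\mathbf 1_R\|^2/2-h\cdot\mathbf 1_R}\,\nu(S)e^{h\cdot x}.$$
Wherever $\chi(\zeta)\ne0$ we have $\zeta\in\mathcal K$, and so $\sum_{S\supseteq R}\nu(S)e^{h\cdot x}(x-m^R(\zeta))=0$ by the definition of $m^R$. Thus $\sum_{S\supseteq R}\mu(S)J_{S,R}(1)=0$ for every $R$.

By (4), the expectation in the lemma equals $\sum_{S,R}\mu(S)J_{S,R}(0)$, up to the error from inserting $\chi$. Each $S$ contributes at most $d^5$ terms. The total is therefore at most $(25+50\sqrt e)\,d^5\operatorname{def}_4(\Psi)$ in absolute value. □

### A.4 Moments under the stationary law

**Lemma A.2.** *There is an absolute integer $K_0\ge0$, independent of $K_1$, such that*
$$|\mathbb E\Psi(\zeta_1)-\mathbb E\Psi(\zeta_0)|\le d^{K_0}\big(s^{3/2}+\operatorname{def}_{10}(\Psi)^{1/2}\big).$$

*Proof.* Write $\approx$ for equality up to $d^{O(1)}(s^{3/2}+\operatorname{def}_{10}(\Psi)^{1/2})$. Let $\widetilde\Psi=\chi\Psi$ and
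$$\Delta=-s\,y+i\sqrt{2s}\,\xi_1,\qquad y=\zeta_0+Am(\zeta_0)=i\xi_0-A(x-m(\zeta_0)).$$
We have $\|y\|\le\|\xi_0\|+3d$, so $\mathbb E\|\Delta\|^3\le d^{O(1)}s^{3/2}$. If $\mathbb B(\zeta_0,10)\subseteq\Omega$ and $\|\Delta\|\le1$, then $\zeta_1=\zeta_0+\Delta$ and $\chi=1$ at both points. Hence
$$\mathbb E[\Psi(\zeta_1)-\Psi(\zeta_0)]\approx\mathbb E[\widetilde\Psi(\zeta_0+\Delta)-\widetilde\Psi(\zeta_0)]\approx-s\sum_l\mathbb E\big[y_l\,\partial_l\widetilde\Psi(\zeta_0)+\partial_l^2\widetilde\Psi(\zeta_0)\big].\tag{5}$$
Here $\partial_l$ is the Wirtinger derivative. The second step expands to second order and averages over $\xi_1$. The event $\mathbb B(\zeta_0,10)\not\subseteq\Omega$ is handled by Cauchy–Schwarz.

The function $\partial_l\widetilde\Psi$ is bounded by $d^{O(1)}$, and it is holomorphic on $\mathbb B(\zeta_0,7)$ outside that event. Lemma A.1 with $R_0=\varnothing$ gives $\mathbb E[(A(x-m))_l\,\partial_l\widetilde\Psi]\approx0$. Gaussian integration by parts gives $\mathbb E[i(\xi_0)_l\,\partial_l\widetilde\Psi]\approx-\mathbb E[\partial_l^2\widetilde\Psi]$. The terms in (5) therefore cancel. □

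We now fix the parameters:
$$K_1=2K_0+100,\qquad N=d/s,\qquad r=C_1\sqrt{\epsilon L}.$$
The absolute constant $C_1$ is chosen so that $4(N+1)d\,e^{-r^2/(18\epsilon)}\le s^3$. For small $c_\star$, we have $2r+10\sqrt\epsilon<\theta$.

*Proof of Lemma 3.6.* Let $F$ be bounded by $4$, $40$-Lipschitz, and holomorphic inside $\mathcal K$. We first compare $\mathbb EF(\zeta_0)$ with $\mathbb E_\varpi F$.

Fix $j<N$. Condition on $\xi_2,\dots,\xi_{j+1}$, and let $\Xi$ be the composition of the $j$ steps driven by these vectors. Put $\Psi=(F\circ\Xi)/4$. Then $4\Psi(\zeta_1)=F(\zeta_{j+1})$. Unconditionally, the trajectory of $\zeta_0$ under these steps has the law of $(\zeta_0,\dots,\zeta_j)$.

By Lemma 3.5, with probability at least $1-s^3$ every point of that trajectory has its ball of radius $10$ inside $\mathcal K$. Each step is a contraction, so it maps each such ball into the next. In that case $\Psi$ is holomorphic on $\mathbb B(\zeta_0,10)$. The average of $\operatorname{def}_{10}(\Psi)$ is thus at most $s^3$. Applying Lemma A.2 and Jensen's inequality, and summing over $j$, gives
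$$|\mathbb EF(\zeta_N)-\mathbb EF(\zeta_0)|\le8Nd^{K_0}s^{3/2}=8d^{-49}.$$
Couple $\zeta_N$ with a stationary trajectory driven by the same noise. Since $q^N\le e^{-d/4}$, the bound (3) gives
$$|\mathbb E_\varpi F-\mathbb EF(\zeta_0)|\le9d^{-49}.\tag{6}$$

If $\{e\}$ is infeasible, both claims are trivial. Otherwise Lemma 3.1 shows that (6) applies to $m_e$ and to $m_em_f^{\{e\}}=\Sigma_{ef}+m_em_f$. Lemma A.1 with $\Psi=1$ gives $|\mathbb Ex_e-\mathbb Em_e(\zeta_0)|\le d^6s^3$. For second moments, write
$$x_ex_f-m_em_f^{\{e\}}=x_e\big(x_f-m_f^{\{e\}}\big)+(x_e-m_e)\,m_f^{\{e\}}.$$
Apply Lemma A.1 to the first term with $R_0=\{e\}$ and $\Psi=1$, and to the second with $R_0=\varnothing$ and $\Psi=m_f^{\{e\}}/2$. The total error is at most $3d^6s^3$. Combining these estimates with (6) proves the lemma. □

### A.5 Fluctuations of the real part

*Proof of Lemma 3.7.* Let $\zeta'_0,\dots,\zeta'_N$ be a stationary trajectory. The function $F=v\cdot m$ is $10\sqrt d$-Lipschitz. By contraction and (3), the variance of $\mathbb E[\operatorname{Re}F(\zeta'_N)\mid\zeta'_0]$ is at most $d^{-40}$. By the Gaussian Poincaré inequality, it remains to bound the expected squared gradient of $\operatorname{Re}F(\zeta'_N)$ with respect to $(\xi_1,\dots,\xi_N)$.

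Let $\mathcal G$ be the event that $\|A^\top(\zeta_j'-\zeta_\star)\|_\infty\le2r$ for all $j\le N$. It has probability at least $1-s^3$. The gradient has norm at most $30\sqrt d$ almost everywhere, so the complement of $\mathcal G$ contributes at most $d^{-40}$.

On $\mathcal G$, the trajectory stays inside $\mathcal K$. Put $H_\star=H(\zeta_\star)$, $\omega=2C_0Lr$ and $V=(v^\top\bar\Sigma_\star v)^{1/2}$. By (2) and Lemma 3.3,
$$H(\zeta'_j)=H_\star^{1/2}(I+E_j)H_\star^{1/2},\qquad\|E_j\|\le\omega,\qquad H_\star^{-1/2}\nabla F(\zeta'_N)=y_\star+y'.$$
Here $y_\star=H_\star^{-1/2}A\Sigma(\zeta_\star)v$ is real, $\|y_\star\|\le V$, and $\|y'\|\le\omega V$.

Perturb the noise in a real direction with $\sum_j\|\dot\xi_j\|^2\le1$. Let $\dot\zeta_j$ be the resulting derivative and let $w_j=H_\star^{1/2}\dot\zeta_j$. Then $w_0=0$ and
$$w_{j+1}=(I-sH_\star)w_j-sH_\star E_jw_j+i\sqrt{2s}\,H_\star^{1/2}\dot\xi_{j+1}.$$
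Solving the recursion gives
$$w_j=iw_j^0-\sum_{l<j}sH_\star(I-sH_\star)^{j-1-l}E_lw_l,\tag{7}$$
where $w^0_j$ is real and $\|w_j^0\|^2\le\big\|\sum_{l\ge0}2sH_\star(I-sH_\star)^{2l}\big\|\le2$.

The eigenvalues of $sH_\star$ lie in $[s,1]$. On that interval, $t(1-t)^l$ is at most $1/(l+1)$, and it is at most $s(1-s)^l$ when $l\ge1/s$. Therefore
$$\sum_{l\ge0}\|sH_\star(I-sH_\star)^l\|\le2+\log(1/s)\le2K_1L .$$
For small $c_\star$ we have $2K_1L\omega\le1/2$. Then (7) gives $\max_j\|w_j\|\le3$ and $\|\operatorname{Re}w_N\|\le6K_1L\omega$.

The directional derivative of $\operatorname{Re}F(\zeta'_N)$ is $\operatorname{Re}[(y_\star+y')\cdot w_N]$, so its absolute value is at most $(6K_1L+3)\omega V$. Since $L^2\omega^2=O(\epsilon L^5)$, the lemma follows. □

### A.6 Covariance and mixing

*Proof of Theorem 3.8.* Let $p=\mathbb E_\mu x$, let $v$ be a real unit vector, and put $F=v\cdot m$. Lemma 3.6 gives
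$$\operatorname{Var}_\mu(v\cdot x)\le\operatorname{Re}\mathbb E_\varpi[v^\top\Sigma v]+\operatorname{Var}_\varpi(\operatorname{Re}F)-\operatorname{Var}_\varpi(\operatorname{Im}F)+d^{-30}.$$
With probability at least $1-s^3$ under $\varpi$, we have $\|A^\top(\zeta-\zeta_\star)\|_\infty\le2r$. On this event, Lemmas 3.3 and 3.1 give
$$\operatorname{Re}v^\top\Sigma v\le(1+\omega)v^\top\bar\Sigma_\star v,\qquad\operatorname{Re}m_e\ge(1-20r)m_e(\zeta_\star).$$
The second bound and Lemma 3.6 imply $m_e(\zeta_\star)\le(1+40r)p_e+d^{-30}$. Each of $\omega$, $r$ and $\epsilon L^5$ is $O(\sqrt{c_\star}/L)$. For small $c_\star$, Lemmas 3.2 and 3.7 therefore yield
$$\operatorname{Cov}_\mu(x)\preceq\Big(1+\frac1{2L}\Big)\operatorname{diag}(p)+d^{-9}I.\tag{8}$$
This bound holds under every external field.

To remove the additive term, we show that $|\operatorname{Cov}(x_e,x_f)|\le C p_ep_f$ for $e\ne f$. Let $\mu_{00},\mu_{10},\mu_{01},\mu_{11}$ be the joint probabilities of the two indicators. Their covariance is $\mu_{11}\mu_{00}-\mu_{10}\mu_{01}\ge-p_ep_f$.

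Suppose the covariance is positive. Since $\mu$ and $\nu$ have the same support and $\nu$ has nonpositive covariances, all four probabilities are positive. Let $\kappa=\mu_{11}\mu_{00}/(\mu_{10}\mu_{01})$. Fields at $e$ and $f$ can make the probabilities proportional to $4,\ 2\kappa^{-1/2},\ 2\kappa^{-1/2},\ 1$. As $\kappa\to\infty$, the variance of $x_e+x_f$ under these fields tends to $16/25$, while its mean tends to $2/5$. So (8) forces $\kappa\le C$, and the original covariance is at most $\kappa\mu_{10}\mu_{01}\le Cp_ep_f$.

Now discard indices with $p_e=0$, and consider the matrix with entries $\operatorname{Cov}(x_e,x_f)/\sqrt{p_ep_f}$. By (8), its block on the indices with $p_e\ge d^{-6}$ has norm at most $1+1/(2L)+d^{-3}$. Every other diagonal entry is at most one, and every other off-diagonal entry is at most $Cd^{-3}$ in absolute value. The norm of the whole matrix is thus at most $1+1/L$. □

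*Proof of Theorem 3.9.* We follow Anari et al. (2022). Put $\Lambda=1+1/L$. Let $\widehat\mu$ be a link of $\mu$ on sets of size $j$, with marginals $p$. Define
$$\phi(z)=\log\mathbb E_{\widehat\mu}\prod_{e\in S}z_e^{1/\Lambda}.$$
The matrix $(z_ez_f\,\partial_e\partial_f\phi)$ equals $\Lambda^{-2}\operatorname{Cov}(x)-\Lambda^{-1}\operatorname{diag}(\mathbb Ex)$, computed under an external field. By Theorem 3.8, $\phi$ is concave, so $\phi(z)\le\Lambda^{-1}\sum_ep_e(z_e-1)$.

Let $\widehat\mu'\ll\widehat\mu$ have marginals $p'$, and take $z_e=p'_e/p_e$. Then $\phi(z)\le0$, and the Gibbs variational principle gives
$$\mathrm{KL}(\widehat\mu'\|\widehat\mu)\ge\frac1\Lambda\sum_ep'_e\log\frac{p'_e}{p_e}=\frac j\Lambda\,\mathrm{KL}(p'/j\,\|\,p/j).\tag{9}$$

List the elements of a support in uniformly random order. Let $D_j$ be the expected relative entropy between the conditional laws under $\mu'$ and $\mu$, given the first $k-j$ elements. The chain rule and (9) give $D_{j-1}\ge(1-\Lambda/j)D_j$. Hence
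$$D_1\ge\frac{D_k}k\prod_{j=1}^{k-1}\Big(1-\frac1{jL}\Big)\ge\frac{D_k}k\,e^{-2(1+\log k)/L}\ge\frac{D_k}{21k}.$$
After the deletion step the relative entropy is $D_k-D_1$, and the insertion step cannot increase it. This proves the contraction.

For the original prior, $\log(1/\mu(S_0))\le\log(1/\nu(S_0))+\|U\mathbf 1_{S_0}-b\|^2/(2\tau)$. Pinsker's inequality now gives the bound on $T$. □

### A.7 Coefficient priors

*Proof of Corollary 4.1.* Give the pair $(j,w)$ the column $wu_j/B$, and use the response $b/B$ and temperature $\sigma^2/B^2$. The generating polynomial on pairs is obtained from $P_\nu$ by substituting $z_j=\sum_w\lambda_j(w)z_{j,w}$. This substitution preserves the upper half-plane, so the prior on pairs is strongly Rayleigh. □

*Proof of Corollary 4.2.* Rescale so that $\sigma=1$, and let $B^2=2\log(16k/\delta)/\lambda\le1$. All $k$ coefficients lie in $[-B,B]$ with probability at least $1-\delta/8$. Clip each coefficient to this interval and round it toward zero to a multiple of $\delta/(8k)$. This defines a discrete model with $|W|\le16k/\delta+1$.

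When no clipping occurs, the mean of $b$ moves by at most $\delta/8$. The two joint laws of $(S,b)$ are therefore within total variation distance $\delta/4$. Their conditional laws of $S$ are then within $\delta/2$ in expectation over $b$. For large $C'$, Corollary 4.1 applies to the discrete model, and we run it to accuracy $\delta/2$. □

## B Hardness of Sampling

We reduce from Exact Cover by 3-Sets (Garey & Johnson, 1979). An instance consists of $m$ triples in a universe of size $3q$, where $q\le m$. By repeating triples, we may assume that $m$ is large. Symbols introduced in this appendix are local to it.

### B.1 Reduction from a gadget

A *gadget* consists of a random subset of some columns, an integer $Y\ge1$, and one or two affine functions $z_l$ of the indicator vector. Each column appears in at most one $z_l$, with coefficient $\pm1$. Define
$$F(t)=\mathbb E\exp\Big(-\frac1{2\tau}\sum_l(z_l-Yt)^2\Big).$$
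Let $\beta\in(0,1]$ and $\gamma=\beta/(16m)$. The gadget has *strength* $\beta$ if there are $c_0\in\mathbb R$ and $|\alpha|\le1$ such that
$$\begin{aligned}\log F(t)&\le c_0+\alpha t-\beta t^2(1-t)^2+\gamma/(10m)&&\text{for }t\in[0,1],\\ \log F(t)&\ge c_0+\alpha t-\gamma/(10m)&&\text{for }t\in\{0,1\}.\end{aligned}$$

Given such a gadget, set
$$\kappa=\lceil4/\gamma\rceil m,\qquad M=\lceil\kappa(3Y^2+18\tau m/\gamma)\rceil,\qquad Q=\kappa M.$$
For each triple $v$, create $M$ selector columns, each chosen independently with probability $1/2$. Let $t_v$ be the fraction chosen. Attach $Q$ independent copies of the gadget to $v$, with residual rows $z_l-Yt_v$. For each element $e$ of the universe, add a row with residual $M\sigma_e/3$, where $\sigma_e=\sum_{v\ni e}t_v-1$.

A gadget column has norm at most one. A selector column has squared norm at most $2QY^2/M^2+1/3\le1$.

**Lemma B.1.** *If an exact cover exists, then rounding each $t_v$ to a nearest integer produces one with probability at least $9/10$ under the Gibbs distribution.*

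*Proof.* Let $\Lambda=M^2/(18\tau Q)\ge m/\gamma$. After summing over the gadgets, a selector pattern has weight proportional to
$$\exp\Big(Q\Big[\sum_v\log F(t_v)-\Lambda\sum_e\sigma_e^2\Big]\Big).$$
Since $\sum_vt_v-q=\frac13\sum_e\sigma_e$, we have
$$\alpha\Big(\sum_vt_v-q\Big)\le\frac\Lambda2\sum_e\sigma_e^2+\frac q{6\Lambda}.$$
The bracket therefore exceeds its value at an exact cover by at most
$$\frac\gamma5+\frac\gamma6-\frac\Lambda2\sum_e\sigma_e^2-\beta\sum_vt_v^2(1-t_v)^2.\tag{10}$$

Rounding moves $t_v$ by at most $2t_v(1-t_v)$. If it does not produce an exact cover, then some $|\sigma_e|\ge1/2$ or $\sum_vt_v(1-t_v)\ge1/4$. In the first case, $\frac\Lambda2\sum_e\sigma_e^2\ge\Lambda/8\ge\gamma$. In the second, Cauchy–Schwarz gives $\beta\sum_vt_v^2(1-t_v)^2\ge\gamma$. In either case (10) is at most $-\gamma/2$.

There are $2^{mM}$ selector patterns, so the failure probability is at most $2^{mM}e^{-Q\gamma/2}\le(2e^{-2})^{mM}\le1/10$. □

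Both gadgets below use the elementary bound
$$1-\frac{j^2}R\le\binom{2R}{R+j}\Big/\binom{2R}R\le1\tag{11}$$
and the Poisson summation formula
$$\Theta(t):=\sum_{z\in\mathbb Z}e^{-(z-t)^2/(2\tau)}=\sqrt{2\pi\tau}\Big(1+2\sum_{l\ge1}e^{-2\pi^2\tau l^2}\cos2\pi lt\Big).\tag{12}$$

### B.2 The uniform prior

*Proof of Theorem 3.10, part 1.* Let $\tau=\lceil\log m\rceil$ and $Y=1$. The gadget has $2R$ columns, each chosen independently with probability $1/2$. Its statistic $z$ is the number chosen minus $R$.

Up to a constant factor in $F$, the bound (11) gives $(1-O(\tau/R))\Theta(t)\le F(t)\le\Theta(t)$ on $[0,1]$. By (12), $\Theta(1)=\Theta(0)\le2\sqrt{2\pi\tau}$ and
$$\Theta(0)-\Theta(t)\ge4\sqrt{2\pi\tau}\,e^{-2\pi^2\tau}\sin^2\pi t .$$
Since $\sin\pi t\ge t(1-t)$, the gadget has strength $\beta=2^{-30\tau}$ with $\alpha=0$, once $R=\lceil C\tau m^2/\beta\rceil$. The construction has $D=m^{O(1)}$ columns in total.

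To obtain the uniform prior, set $k=2D^2$ and add $2k$ zero columns. A pattern using $j\le D$ original columns has $\binom{2k}{k-j}$ completions of size $k$. By (11), these counts differ by a factor of at most two. The failure probability in Lemma B.1 is therefore at most $1/5$.

The final number of columns is $d=m^{O(1)}$, so $\tau\ge c\log d$. A sampler with error $1/4$ would find an exact cover, whenever one exists, with probability greater than $1/2$. Exact covers can be verified efficiently, so this would give $\mathrm{NP}=\mathrm{RP}$. □

### B.3 Strongly log-concave priors

We use the following results of Brändén & Huh (2020, Theorem 2.30, Example 2.26, Corollary 2.32 and Proposition 3.1).

- A bivariate form $\sum_lc_l\binom Dlw_0^lw_1^{D-l}$ is strongly log-concave if $(c_l)$ is a nonnegative log-concave sequence with no internal zeros.
- Homogeneous strongly log-concave polynomials are closed under products.
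- They are also closed under polarization. For a variable $w$ of degree at most $J$, polarization replaces $w^l$ by the average of the squarefree degree-$l$ monomials in $J$ new variables.

*Proof of Theorem 3.10, part 2.* Let $\tau=m$, $Y=m^6$ and $R=Y^3$. The gadget has $2R$ left columns and $4R$ right columns. Draw $j\in\{0,\dots,2R\}$ with probability proportional to $\binom{4R}{2R+j}$. Then choose $2R-j$ left columns and $2R+j$ right columns uniformly. The generating polynomial is proportional to the polarization of
$$\sum_{j=0}^{2R}\binom{4R}{2R+j}w_0^{2R+j}w_1^{2R-j},$$
so it is strongly log-concave.

Split the left columns into two equal halves. Let $j_1$ and $j_2$ count the unselected columns in the halves, and put $z_l=j_l-Y$. With $j=j_1+j_2$, the probability of $(j_1,j_2)$ is proportional to
$$p(j_1,j_2)=\frac{\binom{4R}{2R+j}}{\binom{4R}{2R}}\cdot\frac{\binom R{j_1}\binom R{j_2}}{\binom{2R}j}\le1 .$$

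Fix $t\in[0,1]$ and let $y=Y(1+t)$. If both $|j_l-y|\le Y^{1/4}$, then (11) and Stirling's formula give
$$p(j_1,j_2)=\binom j{j_1}2^{-j}\big(1+O(Y^2/R)\big)=(\pi y)^{-1/2}\big(1+O(Y^{-1/2})\big).$$
The other pairs contribute $O(\tau e^{-m^2/4})$ to the Gaussian-weighted sum, which is negligible. By (12), $\Theta(y)^2=2\pi\tau(1+O(e^{-m}))$. Hence, uniformly on $[0,1]$,
$$\log F(t)=c_0-\tfrac12\log(1+t)+O(m^{-3}).$$
The function $-\frac12\log(1+t)$ has second derivative at least $1/8$ on this interval. It is therefore at most $-\frac{\log2}2t-\frac1{16}t(1-t)$. For large $m$, the gadget has strength $\beta=1/16$.

Pair each selector column with a new zero column, and choose one column from each pair uniformly. The full prior is a product of these pairs and the gadgets. It is thus strongly log-concave on sets of one fixed size. Its weights and a feasible support are efficiently computable.

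The number of columns is $d=m^{O(1)}$, so $\tau\ge d^c$. By Lemma B.1, a polynomial-time sampler with error $1/4$ would again give $\mathrm{NP}=\mathrm{RP}$. □
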